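# Greedy Splits Can Remove the Bias of a Random Forest to Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression forest averages trees, and each tree averages outputs. Since no weight is negative, one expects a forest to act like a second order kernel smoother, whose squared error stalls at $n^{-4/(4+d)}$ however smooth the regression function is. This is true of honest forests. We show that it can fail once the same outputs choose a split and fill its leaves. For every dimension $d$ and every Hölder smoothness $s>2$, we construct a random forest that attains the minimax rate $n^{-2s/(2s+d)}$ at interior points. Its trees are grown independently, predict by leaf means, and receive equal weight. Each is a random grid followed by at most one CART split per cell, grown on a subsample with Gaussian noise added to the outputs. For Gaussian errors and $s\le4$, no added noise is needed. The reason is that a CART split exaggerates a weak trend, by enough to make the even moments of its equivalent kernel negative.

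**Keywords:** regression, ensemble, bias, output noise, honesty

## 1. Bias in regression forests

### 1.1. Introduction

Breiman (2001) found that forests compete with boosting although no tree ever sees the errors of another. He inferred that they must reduce bias as well as variance, and left open how. He also reported that in regression, adding Gaussian noise to the outputs (Breiman, 2000) tended to work better than bagging.

Later work has explained part of this. Curth, Jeffares and van der Schaar (2024), Liu and Mazumder (2025) and Chen et al. (2025) study how random feature selection enlarges the model class or repairs greedy mistakes. Arlot and Genuer (2014) showed that averaging over random partitions raises the order of the bias from one to two. Mourtada, Gaïffas and Scornet (2020) proved that Mondrian forests are minimax away from the boundary for smoothness $s\le2$. O'Reilly and Tran (2024) did the same for oblique partitions.

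Order two looks like a natural limit. A forest is a neighbor rule with nonnegative weights (Lin & Jeon, 2006), and a nonnegative kernel cannot have vanishing second moments. The constructions we know that go further all change the predictor. Cattaneo, Klusowski and Underwood (2025), whose result is closest to ours, reach every $s$ by combining Mondrian forests with coefficients of both signs. Cai et al. (2023) extrapolate within a tree. Zhang, Ji and Bradic (2024) fit polynomials in the leaves. Boosting refits to residuals (Bühlmann & Yu, 2003).

We show that none of these changes is necessary. A split chosen because it looks best tends to overstate the difference between its two sides. Averaging within a leaf tends to understate differences. In the following forest the two errors can be made to cancel to any order.

A *shape* is a pair $(a,m)$ with $a\in(0,\infty)^d$ and $m\in\{0,1,\dots,d\}$.

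**Definition 1.1.** Fix a distribution $\pi$ on shapes, a node size $N\ge5$, a scale $b>0$ and a noise level $\tau\ge0$. The tree $h(\mathbf x,\Theta)$ is grown as follows.

1. Draw $(a,m)$ from $\pi$. Cut the input space along a uniformly shifted grid whose cells have sides $ba_1,\dots,ba_d$.
2. Draw $N$ training examples without replacement from each cell. Add independent $\mathcal N(0,\tau^2)$ noise to their outputs.
3. If $m\ge1$, split each cell once on input $m$. Use the CART split, which minimizes the residual sum of squares, subject to leaving at least $2N/5$ examples on each side. Put the threshold halfway between adjacent input values.
4. Predict by the mean of the noised outputs in each leaf.

A cell with fewer than $N$ training examples predicts the mean of all the training outputs. The forest is $\hat f(\mathbf x)=K^{-1}\sum_{k=1}^K h(\mathbf x,\Theta_k)$, with the $\Theta_k$ independent.

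The vector $\Theta$ consists of a shape, a shift, a random ordering of the examples and the added noise. Its distribution does not depend on the data, so this is a random forest in Breiman's sense. The shifted grid is taken from Scott (1985) and Arlot and Genuer (2014).

### 1.2. Outline of paper

Section 2 states the rates and shows that honest forests cannot reach them. Section 3 contains the main step, a calculation of the response of a CART split to a weak signal. Section 4 chooses $\pi$, and Section 5 proves the rates. Section 6 allows an unknown input density. Section 7 discusses what is and is not explained. Two technical arguments are in the appendices.

## 2. The accuracy of the forest

### 2.1. Rates at every smoothness

The training set consists of $n$ independent copies of $(\mathbf X,Y)$, where

$$Y=f(\mathbf X)+\varepsilon,\qquad E(\varepsilon\mid \mathbf X)=0,\qquad E(\varepsilon^2\mid \mathbf X)\le\sigma^2 .$$

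Until Section 6, $\mathbf X$ is uniform on $[0,1]^d$.

Let $r$ be the largest integer less than $s$. The Hölder class $\mathcal H(s,L)$ consists of the functions whose derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $L$. Fix $0<\delta<1/2$. The constants $C$, and those implied by $O(\cdot)$, depend only on $s,d,L,\sigma,\delta$. Upper bounds hold for $n$ large in terms of the same quantities.

**Theorem 2.1.** *For every $d\ge1$ and $s>2$ there are a node size $N$ and a finitely supported $\pi$, depending only on $s$ and $d$, with the following property. Take $b=n^{-1/(2s+d)}$, $\tau=b^{-s}$ and $K\ge n^2$. Then for all $f\in\mathcal H(s,L)$ and $\mathbf x\in[\delta,1-\delta]^d$,*

$$E\big(\hat f(\mathbf x)-f(\mathbf x)\big)^2\le C\,n^{-2s/(2s+d)}. \tag{1}$$

No estimator has a better rate over this class (Stone, 1980). Up to order four, the noise already in the data can do the work of the added noise.

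**Theorem 2.2.** *Let $2<s\le4$, and let $\varepsilon$ be $\mathcal N(0,\sigma^2)$ and independent of $\mathbf X$, with $\sigma>0$ unknown. Then (1) holds with the same $N$, $\pi$ and $b$, with $\tau=0$, and with any $K\ge n$.*

Both theorems are proved in Section 5. In Theorem 2.2, every prediction is a convex combination of the observed outputs.

### 2.2. Honest forests stop at second order

**Definition 2.3.** A prediction at $\mathbf x$ is *honest* if it equals $\sum_i w_iY_i$, where $w_i\ge0$, $\sum_iw_i\le1$, and $w_i$ does not use $Y_i$. The weight $w_i$ may use all the inputs, all the other outputs and independent randomization.

This covers purely random forests and Mondrian forests. It also covers the forests of Wager and Athey (2018), in which each tree divides its sample into a part for splitting and a part for averaging. The next result adapts the classical limit on nonnegative kernels to such weights.

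**Theorem 2.4.** *Let the errors be as in Theorem 2.2, and let $f(\mathbf z)=1-|\mathbf z-\mathbf x|^2$. Every honest prediction at $\mathbf x$ has mean squared error at least $c\,n^{-4/(4+d)}$, where $c>0$ depends only on $d$ and $\sigma$.*

**Proof:** Let $\Delta\le1/4$ be any number larger than the root mean squared error. If there is none, we are done. The error is $\sum_iw_i\varepsilon_i-D$, where

$$D=1-\sum_iw_i+\sum_iw_i|\mathbf X_i-\mathbf x|^2\ge0 .$$

By honesty $E\sum_iw_i\varepsilon_i=0$. Hence $ED\le\Delta$ and $E|\sum_iw_i\varepsilon_i|\le2\Delta$.

Let $\mathcal B$ be the ball of radius $2\sqrt\Delta$ about $\mathbf x$, and let $W$ be the total weight of the examples in it. Then $D\ge4\Delta(1-W)$, so $EW\ge3/4$. Put

$$k=n\,\mathrm{vol}(\mathcal B),\qquad T=\frac1{\sigma\sqrt k}\sum_{\mathbf X_i\in\mathcal B}\varepsilon_i .$$

Since $ET^2\le1$, we have $P(|T|>2)\le1/4$. Gaussian integration by parts in $\varepsilon_i$, on which $w_i$ does not depend, gives

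$$2\Delta\ge E\Big[\tanh(T)\sum_iw_i\varepsilon_i\Big]=\frac{\sigma}{\sqrt k}E\big[W\operatorname{sech}^2T\big]\ge\frac{\sigma\operatorname{sech}^2(2)}{2\sqrt k}.$$

As $k$ is a constant times $n\Delta^{d/2}$, it follows that $\Delta^2\ge c\,n^{-4/(4+d)}$. □

Output noise does not help honest trees. Their mean over the added noise is still honest, and its squared error is no larger. So on one and the same quadratic, every honest forest has error at least of order $n^{-4/(4+d)}$, while the forest of Theorem 2.2 with $s=4$ has error $O(n^{-8/(8+d)})$.

## 3. A greedy split overshoots

### 3.1. The response to a weak signal

Sort the $N$ examples of a cell on the splitting input, and let $y\in\mathbb R^N$ be their outputs. Identify $y$ with the step function on $[0,1]$ equal to $y_l$ on $((l-1)/N,l/N]$. Thus $\langle y,z\rangle=N^{-1}\sum_l y_lz_l$. Write $u\otimes w$ for the operator $y\mapsto\langle y,w\rangle u$.

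The allowed cuts $t_1<\dots<t_F$ are the multiples of $1/N$ in $[2/5,3/5]$. To each corresponds a unit vector with mean zero,

$$u_i=\frac{1_{[0,t_i]}-t_i}{\sqrt{t_i(1-t_i)}} .$$

Let $P_0=1\otimes1$ be averaging over the cell. Then $P_i=P_0+u_i\otimes u_i$ is averaging on each side of $t_i$. The CART fit is

$$S(y)=P_Iy,\qquad I=\arg\max_i|\langle y,u_i\rangle| .$$

Ties occur only on finitely many hyperplanes, and will have probability zero.

Let $g$ be a standard normal vector in $\mathbb R^N$. Put $\Psi(y)=E\,S(y+g)$, and let the matrix $A$ be the derivative of $\Psi$ at $0$. The map $\Psi$ is smooth and odd. It commutes with adding a constant and with reversing the order of the coordinates. In particular $A1=1$.

Since $S$ is homogeneous, $E\,S(y+\tau g)=\tau\Psi(y/\tau)$. So $A$ is the mean response to a weak signal at every positive noise level. Also

$$|\Psi(y)|\le C_N|y|,\qquad|\Psi(y)-Ay|\le C_N|y|^2\qquad\text{for all }y. \tag{2}$$

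These bounds follow from Taylor's theorem when $|y|\le1$, and from $|\Psi(y)|\le|y|+E|g|$ otherwise.

To compute $A$, use the noise level $\sqrt N$ and put $Z_i=\langle\sqrt Ng,u_i\rangle$. The $u_i$ are linearly independent, so $Z$ is a nondegenerate Gaussian vector with covariance $\Gamma_{ij}=\langle u_i,u_j\rangle$. Let $B$ be the Hessian at $0$ of

$$\phi(z)=\tfrac12E\max_i(z_i+Z_i)^2 .$$

Let $p_i$ be the probability that $|Z_i|$ is the largest, let $e_i$ be the coordinate vectors of $\mathbb R^F$, and put

$$T^\pm_{ij}=(u_i\pm u_j)\otimes(u_i\pm u_j).$$

**Lemma 3.1.** *There are numbers $c^\pm_{ij}\ge0$ such that*

$$B=\sum_ip_ie_ie_i^T+\sum_{i<j}\sum_\pm c^\pm_{ij}(e_i\pm e_j)(e_i\pm e_j)^T, \tag{3}$$

$$A=\sum_ip_iP_i+\sum_{i<j}\big(c^+_{ij}T^+_{ij}+c^-_{ij}T^-_{ij}\big). \tag{4}$$

**Proof:** The matrix $B$ is the integral of the distributional Hessian of $\frac12\max_iz_i^2$ against the density of $Z$. Where $|z_i|$ is strictly largest, the gradient is $z_ie_i$. These regions give the first sum in (3).

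Two such regions meet along the hyperplanes $z_i\pm z_j=0$. On crossing a common face in the normal direction $e_i\pm e_j$, the gradient jumps by $|z_i|(e_i\pm e_j)$. The face therefore contributes a nonnegative multiple of $(e_i\pm e_j)(e_i\pm e_j)^T$. This proves (3).

Finally,

$$E\,S(y+\sqrt Ng)=P_0y+\sum_i\partial_i\phi\big(\langle y,u_1\rangle,\dots,\langle y,u_F\rangle\big)\,u_i .$$

Hence $A=P_0+\sum_{i,j}B_{ij}\,u_i\otimes u_j$, which is (4). □

The first sum in (4) is the response of an honest split. The second comes from using the same outputs twice. Its trace is what Tibshirani (2015) calls the search degrees of freedom, which Mikkelsen and Hansen (2018) compute through such boundary integrals. There it measures a cost. We need the action of the whole operator on smooth functions, and this is controlled by two numbers:

$$\kappa=4\sum_{i<j}c^+_{ij},\qquad\kappa'=\sum_{i<j}c^-_{ij}\frac{(1-\Gamma_{ij})^2}{\Gamma_{ij}} .$$

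**Lemma 3.2.** *For all large $N$, $\kappa\ge0.4$ and $\kappa'\le0.22$.*

**Proof:** See Appendix I. □

Roughly, the search multiplies the fitted step by $1+\kappa$. A fixed split near the middle recovers about three quarters of a linear trend. After this multiplication, the greedy split recovers more than all of it.

### 3.2. The even moments are negative

An operator $T$ on step functions has a kernel $T(t,t')$, equal to $NT_{il}$ on the $(i,l)$th square. Put

$$\nu_k=\int_0^1\!\!\int_0^1(t'-t)^k\,dt\,dt' .$$

This is positive for even $k$ and zero for odd $k$. For even $k\ge2$ define

$$M_k(T)=\frac1{\nu_k}\int_0^1\!\!\int_0^1T(t,t')(t'-t)^k\,dt\,dt' .$$

If $T$ averages over the intervals of a partition, with lengths $\ell_1,\ell_2,\dots$, then by scaling

$$M_k(T)=\sum_i\ell_i^{\,k+1}. \tag{5}$$

So every fixed partition has positive moments. The greedy split has the opposite sign at every order.

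**Theorem 3.3.** *For all large $N$ and every even $k\ge2$, $M_k(A)\le-0.008$.*

**Proof:** Take $k=2$ first. If $w$ has mean zero, then $M_2(w\otimes w)=-12(\int tw(t)\,dt)^2$. Now

$$\int tu_i(t)\,dt=-\tfrac12\sqrt{t_i(1-t_i)},\qquad t_i(1-t_i)\ge0.24 .$$

Hence $M_2(P_i)\le0.28$, $M_2(T^+_{ij})\le-2.88$ and $M_2(T^-_{ij})\le0$. By (4) and Lemma 3.2,

$$M_2(A)\le0.28-0.72\kappa\le-0.008 .$$

Now let $k\ge4$. Let $P_{ij}$ be averaging over the three intervals cut out by $t_i$ and $t_j$. By (5),

$$0\le M_k(P_{ij})\le M_k(P_i)\le0.4^5+0.6^5=0.088, \tag{6}$$

and the same holds with $P_j$ in place of $P_i$.

Write $\gamma=\Gamma_{ij}\in(0,1)$. The vectors $u_i\pm u_j$ are orthogonal and span the range of $P_{ij}-P_0$. Thus

$$P_{ij}-P_0=\frac{T^+_{ij}}{2(1+\gamma)}+\frac{T^-_{ij}}{2(1-\gamma)},\qquad P_i+P_j-2P_0=\frac{T^+_{ij}+T^-_{ij}}2 .$$

Solving these equations gives

$$T^+_{ij}=\frac{1+\gamma}\gamma\big[P_i+P_j-(1-\gamma)P_{ij}-(1+\gamma)P_0\big],$$

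$$T^-_{ij}=\frac{1-\gamma}\gamma\big[(1+\gamma)P_{ij}-P_i-P_j+(1-\gamma)P_0\big].$$

Since $M_k(P_0)=1$, it follows from (6) that

$$M_k(T^+_{ij})\le-\frac{(1+\gamma)(0.824+\gamma)}\gamma\le-\big(1+\sqrt{0.824}\big)^2<-3.6,$$

$$M_k(T^-_{ij})\le\frac{(1-\gamma)^2}\gamma .$$

Therefore $M_k(A)\le0.088-0.9\kappa+\kappa'\le-0.052$. □

This calculation is in terms of ranks, and we need it for positions. Let $V_0,V_1,\dots,V_N$ be independent and uniform on $[0,1]$, with $V_0$ the test point. Sort the others as $V_{(1)}<\dots<V_{(N)}$, and let $V_{(J)}$ be the one nearest $V_0$. Because thresholds are put at midpoints, $V_0$ always shares a leaf with $V_{(J)}$. Define

$$\mu_k=E\sum_lA_{Jl}\,(V_{(l)}-V_0)^k .$$

**Corollary 3.4.** *We have $\mu_0=1$, and $\mu_k=0$ for odd $k$. Given $r$, there is an $N$ for which $\mu_k<0$ for all even $k$ with $2\le k\le r$.*

**Proof:** See Appendix II. □

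This $N$ is fixed from now on.

## 4. Mixing shapes to cancel the moments

Let $\mathbf V_0,\dots,\mathbf V_N$ be independent and uniform on $[0,1]^d$. For a shape $(a,m)$ with $m\ge1$, define the sorting and the rank $J$ using coordinate $m$. When $m=0$, read $P_0$ for each of $S$, $\Psi$ and $A$, and take any fixed order and any $J$.

For a multi-index $\alpha$, the moment of the shape is

$$q_\alpha(a,m)=a^\alpha\,E\sum_lA_{Jl}(\mathbf V_{(l)}-\mathbf V_0)^\alpha .$$

The coordinates are independent, so

$$q_\alpha(a,0)=a^\alpha\prod_i\nu_{\alpha_i},\qquad q_\alpha(a,m)=a^\alpha\mu_{\alpha_m}\prod_{i\ne m}\nu_{\alpha_i}\quad(m\ge1). \tag{7}$$

Cancelling moments by combining scales is the idea of the generalized jackknife (Schucany & Sommers, 1977), which uses signed coefficients. Here the moments have both signs, so the coefficients can be probabilities.

**Lemma 4.1.** *There is a finitely supported distribution $\pi$ on shapes such that $E_\pi q_\alpha=0$ whenever $1\le|\alpha|\le r$.*

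**Proof:** If $\alpha$ has an odd entry, then $q_\alpha=0$ for every shape. Let $\mathcal E$ be the set of the remaining $\alpha$ with $1\le|\alpha|\le r$. We must show that $0$ lies in the convex hull of the vectors $(q_\alpha(a,m))_{\alpha\in\mathcal E}$.

If it does not, there is a nonzero vector $(\omega_\alpha)$ such that $\sum_{\mathcal E}\omega_\alpha q_\alpha(a,m)\ge0$ for every shape. Take $a_i=z^{(r+1)^{i-1}}$ with $z>0$. The monomials $a^\alpha$, $\alpha\in\mathcal E$, are then distinct powers of $z$. Among the indices with $\omega_\alpha\ne0$, let $\alpha^*$ give the highest power.

If $\omega_{\alpha^*}<0$, take $m=0$. If $\omega_{\alpha^*}>0$, take any $m$ with $\alpha^*_m>0$. In both cases $\omega_{\alpha^*}q_{\alpha^*}(a,m)<0$, by (7) and Corollary 3.4. This term dominates the sum as $z\to\infty$, which is a contradiction. □

For $s\le4$ the choice is simple. If $d\ge2$, pick $m$ uniformly from $1,\dots,d$, set $a_m^2=(d-1)\nu_2/|\mu_2|$, and set the other $a_i$ equal to $1$. If $d=1$, take $a=1$ and split with probability $\nu_2/(\nu_2+|\mu_2|)$.

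## 5. Variance and bias of the forest

**Proof of Theorems 2.1 and 2.2:** Use $N$ from Corollary 3.4 and $\pi$ from Lemma 4.1. Take $n$ large enough that every cell containing $\mathbf x$ lies inside the unit cube. The target rate is $b^{2s}=1/(nb^d)$.

*The number of trees.* Let $\bar f(\mathbf x)=E_\Theta h(\mathbf x,\Theta)$. A tree predicts either the training mean or an average of at most $N$ noised outputs. Hence $Eh(\mathbf x,\Theta)^2\le C(1+\tau^2)$. Under the conditions of either theorem,

$$E\big(\hat f(\mathbf x)-\bar f(\mathbf x)\big)^2\le C(1+\tau^2)/K\le Cb^{2s}. \tag{8}$$

*Variance.* Fix the shape and the shift. Let $Q$ be the cell containing $\mathbf x$, and let $n_Q$ be the number of training examples in it. Given $N$ sorted examples from $Q$, let $y$ be their outputs minus $f(\mathbf x)$. The error of the tree at $\mathbf x$, averaged over the added noise, is

$$H=\tau\Psi(y/\tau)_J\quad\text{if }\tau>0,\qquad H=S(y)_J\quad\text{if }\tau=0 .$$

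Let $\eta=EH$ for $N$ independent examples conditioned to lie in $Q$. By (2), $|H|\le C|y|$. So $EH^2\le C$, whatever the value of $\tau$.

Condition on which examples lie in $Q$. Let $U$ be the error of the tree averaged over both the noise and the subsample. If $n_Q\ge N$, then $U$ is a U-statistic of order $N$ with kernel $H$, based on $n_Q$ independent examples. It has mean $\eta$ and variance at most $(N/n_Q)EH^2$ (Hoeffding, 1948). If $n_Q<N$, the conditional mean of $(U-\eta)^2$ is at most $C$. Since $n_Q$ is binomial,

$$E(U-\eta)^2\le C\,E\frac1{1+n_Q}\le\frac C{nb^d}.$$

Let $\bar\eta$ be the average of $\eta$ over shape and shift. The corresponding average of $U$ is $\bar f(\mathbf x)-f(\mathbf x)$. By Jensen's inequality,

$$E\big(\bar f(\mathbf x)-f(\mathbf x)-\bar\eta\big)^2\le Cb^{2s}. \tag{9}$$

It remains to show that $\bar\eta=O(b^s)$.

*The linear part of the bias.* From here on, expectations include the shape and the shift. The relative position $\mathbf V_0$ of $\mathbf x$ in its cell is uniform. The relative positions of the $N$ inputs are uniform and independent of it. So

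$$\mathbf X_{(l)}=\mathbf x+b\,a\circ(\mathbf V_{(l)}-\mathbf V_0),$$

where $\circ$ is the coordinatewise product. Put $z_l=f(\mathbf X_{(l)})-f(\mathbf x)$, which is $O(b)$. Taylor's theorem and Lemma 4.1 give

$$E(Az)_J=\sum_{1\le|\alpha|\le r}\frac{b^{|\alpha|}\,\partial^\alpha f(\mathbf x)}{\alpha!}\,E_\pi q_\alpha+O(b^s)=O(b^s). \tag{10}$$

*The remainder with added noise.* By (2), $|H-(Ay)_J|\le C|y|^2/\tau$. Given the cell and the inputs, $y$ has mean $z$ and bounded second moment. As $\tau=b^{-s}$,

$$E(H\mid\text{cell, inputs})=(Az)_J+O(b^s). \tag{11}$$

Thus $\bar\eta=O(b^s)$ by (10). With (8) and (9), this proves Theorem 2.1.

*The remainder without added noise.* Now $y=z+\sigma g$. Let $\Psi_3$ be the cubic term in the Taylor expansion of $\Psi$ at $0$. Since $\Psi$ is smooth and odd,

$$E(H\mid\text{cell, inputs})=\sigma\Psi(z/\sigma)_J=(Az)_J+\sigma^{-2}\Psi_3(z)_J+O(b^5). \tag{12}$$

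Write $z=bz^\circ+O(b^2)$, where $z^\circ_l=\nabla f(\mathbf x)\cdot\big(a\circ(\mathbf V_{(l)}-\mathbf V_0)\big)$. Then

$$\Psi_3(z)_J=b^3\Psi_3(z^\circ)_J+O(b^4).$$

If $m=0$, then $\Psi_3=0$. Otherwise, reflect all $N+1$ points through the center of the cell. This preserves their joint law. It replaces $J$ by $N+1-J$, and it replaces $z^\circ$ by minus its reversal. The map $\Psi_3$ is odd and commutes with reversal, so $\Psi_3(z^\circ)_J$ changes sign and has mean zero.

By (10) and (12), $\bar\eta=O(b^s+b^4)$. This is $O(b^s)$ for $s\le4$, which proves Theorem 2.2. □

## 6. Inputs with an unknown density

Suppose now that $\mathbf X$ has an unknown density $p\in\mathcal H(s-1,L)$ on $[0,1]^d$, with $p\ge1/L$. This is the order of smoothness that Cattaneo, Klusowski and Underwood (2025) require of the density. It is enough to discard some examples beforehand, by a rule that looks only at the inputs.

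Divide $[0,1]^d$ into equal cubes of side $1/\lceil1/b\rceil$. On each cube, project the empirical measure of the first half of the inputs onto the polynomials of degree at most $r$. Truncate the result to $[1/L,L]$ and call it $\hat p$. Keep each example in the second half with probability $1/(L\hat p(\mathbf X_i))$, independently. Grow the forest on the kept examples. Cells with too few of them still predict the mean of all $n$ outputs.

**Theorem 6.1.** *With this thinning, Theorems 2.1 and 2.2 hold uniformly over all such densities $p$.*

**Proof:** The projection reproduces polynomials, and its norm on bounded functions does not depend on $b$. So before truncation the bias of $\hat p$ is uniformly $O(b^{s-1})$.

Expand the estimate on each cube in rescaled Legendre polynomials, normalized to be bounded by one. Each of the $O(b^{-d})$ coefficients is an average of independent terms with size and variance $O(b^{-d})$. By Bernstein's inequality, with probability $1-O(1/n)$ all of them are within $C\sqrt{\log n/(nb^d)}=Cb^s\sqrt{\log n}$ of their means. On this event, $\sup|\hat p-p|\le Cb^{s-1}$.

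Condition on the first half of the inputs. The number of kept examples in $Q$ is binomial, with mean at least $nb^d/C$. Given which examples these are, they are independent, their input density is proportional to $p/\hat p$ on $Q$, and the law of $Y$ given $\mathbf X$ is unchanged. Hence (8) and (9) hold as before, and $|\bar\eta|\le C$.

On the event above, the joint density of the $N$ inputs relative to the uniform law on $Q^N$ is $1+O(b^{s-1})$. By (11) or (12), the conditional mean of $H$ given the cell and the inputs is $O(b)$. So $\bar\eta$ differs by $O(b^s)$ from its value for uniform inputs. The complementary event adds $O(1/n)$ to the mean of $\bar\eta^2$. □

## 7. Remarks and conclusions

Independent trees with constant leaves can remove smoothing bias to any order. The weights in every tree are nonnegative, but they move with the outputs. The bias is governed by the derivative $A$ of the mean prediction, and that derivative has negative entries. By (4), the greedy search adds a positive semidefinite term to the honest response. Theorem 3.3 shows that this term is large enough to reverse the sign of the moments.

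The individual trees are poor predictors. Their leaves hold a bounded number of examples, and in Theorem 2.1 their outputs are mostly noise. Averaging removes this noise but keeps its effect on the choice of split. This also gives output noise a use beyond lowering correlation: it keeps the split in the range where its response is linear.

Our forest is not the one in common use. Only the last split is greedy, the subsample is taken cell by cell, and the shapes are tuned so that the cancellation is exact. The results concern rates at interior points, and the constants may be large. We have not measured how much of the accuracy of fully greedy forests comes from this effect.

It remains open whether this kind of forest can pass order four with no added noise. That would require cancelling further nonlinear terms in (12).

## Appendix I: Two Gaussian estimates

We use three standard facts.

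- *Poincaré inequality.* The variance of a continuous piecewise linear function of a Gaussian vector is at most the largest variance of its linear pieces.
- *Sudakov–Fernique inequality.* If $Z$ and $\tilde Z$ are centered Gaussian vectors with $E(Z_i-Z_j)^2\ge E(\tilde Z_i-\tilde Z_j)^2$ for all $i,j$, then $E\max Z_i\ge E\max\tilde Z_i$.
- *Reflection principle.* Standard Brownian motion $\beta$ satisfies $E\max_{t\le T}\beta(t)=\sqrt{2T/\pi}$ and $E\max_{t\le T}\beta(t)^2\le2T$.

**Proof of Lemma 3.2:** Put $\lambda_i=\frac12\log(t_i/(1-t_i))$. Direct calculation gives

$$\Gamma_{ij}=e^{-|\lambda_i-\lambda_j|}.$$

Let $\lambda=\lambda_F=-\lambda_1$ and $\rho=e^{-2\lambda}$. Then $\lambda\le\frac12\log\frac32<0.203$ and $\rho\ge2/3$. As $N\to\infty$, we have $\rho\to2/3$, and the largest gap between consecutive $\lambda_i$ tends to zero.

*The bound on $\kappa$.* Let $\mathbf 1$ be the vector of ones in $\mathbb R^F$. By (3), $\mathbf 1^TB\mathbf 1=1+\kappa$. Put

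$$v=(\mathbf 1^T\Gamma^{-1}\mathbf 1)^{-1},\qquad G=v\,\mathbf 1^T\Gamma^{-1}Z,\qquad Z'=Z-G\mathbf 1 .$$

Then $G$ is $\mathcal N(0,v)$ and independent of $Z'$, and each $Z'_i$ has variance $1-v$. Let

$$R=\max Z'_i-\min Z'_i,\qquad D=\tfrac12(\max Z'_i+\min Z'_i).$$

For real $z$ we have $\max_i|Z_i+z|=|G+z+D|+R/2$. So

$$\phi(z\mathbf 1)=E\Big[\tfrac12(G+z+D)^2+\tfrac12R\,|G+z+D|+\tfrac18R^2\Big].$$

Integrate over $G$ and differentiate twice at $z=0$. This gives

$$\kappa=\frac1{\sqrt{2\pi v}}\,E\big[R\,e^{-D^2/2v}\big]. \tag{A1}$$

The sequence $Z$ is Markov. With $\gamma_i=\Gamma_{i,i+1}$, its density has the quadratic form

$$z^T\Gamma^{-1}z=z_1^2+\sum_{i<F}\frac{(z_{i+1}-\gamma_iz_i)^2}{1-\gamma_i^2}.$$

Hence

$$\frac1v=1+\sum_{i<F}\tanh\frac{\lambda_{i+1}-\lambda_i}2 .$$

This is at most $1.203$, and it tends to $1+\frac12\log\frac32>1.2$. In particular $\sqrt{2\pi v}<2.3$ for large $N$.

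By symmetry $ED=0$. The Poincaré inequality gives

$$ED^2\le1-v,\qquad \operatorname{var}R\le2(1-\rho)\le2/3 .$$

For $w\ge0$, Cauchy–Schwarz applied to $\int_0^we^{-t}dt$ gives $(1-e^{-w})^2\le w/2$. Therefore

$$E\big(1-e^{-D^2/2v}\big)^2\le\frac{1-v}{4v}\le\frac{0.203}4<0.226^2 .$$

By Cauchy–Schwarz again,

$$E\big[R\,e^{-D^2/2v}\big]\ge ER-0.226\sqrt{(ER)^2+2/3}. \tag{A2}$$

It remains to bound $ER=2E\max Z_i$ from below. By concavity,

$$E(Z_i-Z_j)^2=2\big(1-e^{-|\lambda_i-\lambda_j|}\big)\ge(1-\rho)\,\frac{|\lambda_i-\lambda_j|}{\lambda}.$$

Apply Sudakov–Fernique with $\tilde Z_i=\beta\big((1-\rho)(\lambda_i+\lambda)/\lambda\big)$. These times become dense in $[0,2/3]$, so

$$\liminf_{N\to\infty}ER\ge2\sqrt{4/(3\pi)}>1.3 .$$

The right side of (A2) increases with $ER$, and it exceeds $0.95$ at $ER=1.3$. By (A1), $\kappa\ge0.95/2.3>0.4$ for large $N$.

*The bound on $\kappa'$.* Put $\xi_i=\sinh\lambda_i$. Then

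$$(\xi_i-\xi_j)^2\ge4\sinh^2\frac{\lambda_i-\lambda_j}2=\frac{(1-\Gamma_{ij})^2}{\Gamma_{ij}} .$$

Every term of (3) is positive semidefinite, so $\kappa'\le\xi^TB\xi$.

The variable $\zeta=(Z_F-Z_1)/(2\sqrt\rho)$ satisfies $EZ_i\zeta=\xi_i$ for all $i$. Hence $\zeta=\xi^T\Gamma^{-1}Z$. Let $I$ be the index that maximizes $|Z_i|$. Differentiating the Gaussian density in the direction $\xi$ gives

$$\xi^TB\xi=E[\xi_IZ_I\zeta].$$

Here $|\xi_I|\le\sinh\lambda=(1-\rho)/(2\sqrt\rho)$ and $E\zeta^2=(1-\rho)/(2\rho)$.

The vector $Z$ has the law of $(\beta(T_i)/\sqrt{T_i})_i$, where $T_i=e^{2(\lambda_i+\lambda)}\in[1,\rho^{-2}]$. Thus

$$EZ_I^2\le2\rho^{-2}\le9/2. \tag{A3}$$

By Cauchy–Schwarz,

$$\kappa'\le\frac{(1-\rho)^{3/2}}{2\rho^2}\le\frac{\sqrt3}8<0.22. \qquad\square$$

## Appendix II: From ranks to positions

**Proof of Corollary 3.4:** Since $A1=1$, we have $\mu_0=1$. Since $A$ commutes with reversal, reflecting all the points about $1/2$ shows that the odd moments vanish.

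Differentiating the Gaussian density gives $A_{il}=E[S(g)_i\,g_l]$. The entries of each $u_j$ have squares at most $3/2$. By Bessel's inequality and (A3),

$$\sum_lA_{il}^2\le E\,S(g)_i^2\le\frac2N\Big(1+\frac32\cdot\frac92\Big)<\frac{16}N .$$

So $\sum_l|A_{il}|\le4$ for every row $i$.

Fix an even $k\ge2$. Replacing $V_{(l)}-V_0$ by $(l-J)/N$ in the definition of $\mu_k$ changes it by at most

$$4k\,E\max_l\Big|V_{(l)}-V_0-\frac{l-J}N\Big| .$$

This tends to zero as $N\to\infty$, by the Glivenko–Cantelli theorem and bounded convergence.

Each spacing of the sample has mean $1/(N+1)$. So $P(J=i)$ equals $1/(N+1)$ for $1<i<N$, and $3/(2(N+1))$ for $i=1$ and $i=N$. The law of $J$ is thus within $1/N$ of uniform in total variation.

Finally, $t'-t$ is within $1/N$ of $(l-i)/N$ on the $(i,l)$th square. Using the bound on the row sums once more,

$$\mu_k=\frac1N\sum_{i,l}A_{il}\Big(\frac{l-i}N\Big)^k+o(1)=\nu_kM_k(A)+o(1).$$

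By Theorem 3.3 this is negative for large $N$. Only finitely many $k$ are needed, so one $N$ serves for all of them. □
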